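\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,booktabs,cite}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\Rg}{\mathcal{R}}
\newcommand{\tO}{\widetilde{\mathcal{O}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\title{Decentralized Federated Averaging\\ via Sketched Random Walks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Decentralized federated averaging via random walk (DFedRW) trains a model on $n$ devices by sending $M$ walks through a graph, computing one stochastic gradient per visit, and aggregating periodically. For convex losses, its known error bound after $k$ steps per walk is $\mathcal O(1/k^{1-\alpha})$, $\frac12<\alpha<1$, with a constant proportional to $n$ times the inverse spectral gap. The known bound for its quantized version does not tend to zero. We propose a variant in which a walk carries a random linear sketch of its recent gradients in place of the model. For any budget of $b\in(0,1]$ bits per coordinate per message, plus a polylogarithmic number of bits, the expected error is at most
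\[
\frac{50DR}{\sqrt k}+\tO\Big(\frac{DR\,H}{Mb\,k}\Big).
\]
Here $D$ bounds the gradients, $R$ is the diameter of the feasible set, and $H$ is the hitting time of the walk. The bound holds in every dimension, without smoothness, for arbitrarily heterogeneous data and arbitrarily unequal walk lengths. Its leading term is optimal up to an absolute constant and depends on neither the network nor the bit budget, so the budget may decay like $\tO(k^{-1/2})$. We also prove that the messages carried by the walks are essential. If they have $o(1)$ bits per coordinate as the dimension grows, every method with the same local workload loses a factor of order $\sqrt{n/M}$, even when aggregation has unlimited bandwidth.
\end{abstract}

\section{Introduction}
\subsection{Motivations}
In decentralized federated learning (DFL), devices train a common model by exchanging messages with their neighbors. Repeated local updates save communication, but on heterogeneous data they pull each model toward a local optimum. Wang \textit{et al.} \cite{wang} proposed DFedRW to counter this effect. It spreads the updates of a round along $M$ random walks, lets slow walks stop early, and then aggregates. Its quantized version, QDFedRW, also compresses the messages.

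For convex losses and step sizes of order $k^{-\alpha}$, $\frac12<\alpha<1$, Theorem 1 of \cite{wang} bounds the expected error by a quantity of order
\begin{equation}\label{eq:old}
\frac{n}{\ln(1/\lambda_P)}\cdot\frac1{k^{1-\alpha}},
\end{equation}
where $1-\lambda_P$ is half the absolute spectral gap of the walk. The proof follows a single trajectory. Theorem 2 of \cite{wang} adds a quantization term which, for a fixed quantizer, grows like $\ln k$. Centralized stochastic gradient descent (SGD), by comparison, has error $\mathcal O(1/\sqrt k)$. We ask whether random walks can match this rate, with an absolute constant, while sending heavily compressed messages.

Compression is harder along a walk than in a system where all devices compute at every step. In the latter, each device evaluates $k$ gradients in sequence, so it can do the sequential work of optimization by itself and communicate rarely \cite{lan,scaman}. Along $M$ walks, a device evaluates only about $Mk/n$ gradients. A chain of $k$ dependent gradients must then pass through about $k$ compressed hops, and the receiver of a hop has no current copy of the model. We show that such a chain can survive compression.

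\subsection{Our Contributions}
\begin{itemize}
\item On the algorithmic side, we introduce sketched DFedRW (SFedRW). It retains the parallel walks, the single gradient per visit, the variable walk lengths and the periodic aggregation of DFedRW. It changes what a walk carries and where a gradient is evaluated.
\item For upper bounds, Theorem \ref{thm:1} covers any visiting schedule and accounts for all $M$ walks and for aggregation. Theorem \ref{thm:2} specializes it to random walks and gives the bound in the abstract. Compared with \eqref{eq:old}, the exponent becomes $\frac12$, the network moves to a term of order $\tO(1/k)$ that shrinks linearly with $M$, and quantization affects only that term.
\item For lower bounds, Proposition \ref{prop:2} shows that the leading term is optimal, and that local computation and aggregation alone cannot attain it. Proposition \ref{prop:3} shows that the coefficient $H/(Mb)$ is necessary up to logarithms on graphs with $H=\tO(n)$.
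\end{itemize}
These guarantees concern SFedRW and make no claim about the unmodified DFedRW. SFedRW also uses a shared random seed, a spanning tree for aggregation, a known horizon, and gradients at points outside the feasible set (see Remark \ref{rem:1}).

\subsection{Organizations}
Section II discusses earlier work and Section III sets up the problem. Section IV describes the algorithm. Section V states the results, Section VI evaluates them on standard graphs, and Section VII lists open questions. The proofs are in the appendices.

\subsection{Notation}
We write $\|\cdot\|$ for the Euclidean norm of a vector and the operator norm of a matrix, and $\Pi_{\mathcal C}$ for the projection onto a closed convex set $\mathcal C$. The symbol $\tO$ hides powers of $\ln(Hk/b)$ and never hides a dependence on the dimension $d$.

\section{Related Works}
Four lines of work are relevant. Table \ref{tab:1} lists the closest dimension-free bounds.

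\begin{table}[h]
\centering
\caption{Error bounds for convex Lipschitz losses ($D=R=1$). Methods in which all devices compute at each iteration are given $Mk$ gradient evaluations in total.}\label{tab:1}
\begin{tabular}{lll}
\toprule
Method & Messages & Order of the bound\\
\midrule
DFedRW \cite{wang} & exact & $n/(k^{1-\alpha}\ln(1/\lambda_P))$\\
QDFedRW \cite{wang} & fixed quantizer & does not tend to zero\\
One walk with mixing time $\tau$ \cite{ergodic} & exact & $\sqrt{\tau/k}$\\
Error feedback with a server \cite{safeef,yang} & a fraction $b$ of the coordinates & $\sqrt{n/(Mbk)}$\\
Communication sliding \cite{lan,scaman} & exact, infrequent & $\sqrt{n/(Mk)}$ plus a network term\\
SFedRW (Theorem \ref{thm:2}) & $b$ bits per coordinate & $1/\sqrt k+\tO(H/(Mbk))$\\
\bottomrule
\end{tabular}
\end{table}

\textit{Random walk learning}. Subgradient methods along a Markov chain were analyzed by Johansson \textit{et al.} \cite{johansson}, Duchi \textit{et al.} \cite{ergodic} and Sun \textit{et al.} \cite{sun}. The mixing properties of the chain multiply the leading term in each of these bounds. Even \cite{even} obtained hitting-time bounds for smooth losses by storing a gradient at each device. Several interacting walks are studied for smooth losses by Gholami and Seferoglu \cite{gholami} and by Yeh and Chen \cite{yeh}. Chen \textit{et al.} \cite{rwlora} shorten the messages of a walk by training only low-rank adapters.

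\textit{Compression for nonsmooth losses}. Mayekar and Tyagi \cite{ratq} showed that quantizing each output of a stochastic oracle to $b\le1$ bits per coordinate costs a factor of order $1/\sqrt b$. Islamov \textit{et al.} \cite{safeef} obtained the corresponding factor for error feedback. They proved it necessary for zero-respecting methods with a worst-case contractive compressor. Yang \textit{et al.} \cite{yang} proved matching regret bounds and treated constraints. These lower bounds do not cover SFedRW, which keeps state at the devices, chooses its own compressor, is not zero-respecting, and is judged by its final output.

\textit{Infrequent communication}. Lan \textit{et al.} \cite{lan} and Scaman \textit{et al.} \cite{scaman} reach accuracy $\epsilon$ with $\mathcal O(1/\epsilon)$ communication rounds and $\mathcal O(1/\epsilon^2)$ subgradients \emph{per device}. Randomized smoothing \cite{dbw,scaman} permits large minibatches and has the statistical term $1/\sqrt{Mk}$. Its other term is proportional to $d^{1/4}$, so it is preferable when the dimension is small relative to the horizon and gives no dimension-free bound.

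\textit{Sketches and adaptivity}. Linear sketches of gradients were used by Ivkin \textit{et al.} \cite{ivkin}. Such sketches can fail on inputs that depend on their earlier outputs \cite{hardt}, and a walk produces inputs of exactly this kind. Hiding the randomness of a sketch behind noise is an idea from robust streaming \cite{hassidim}. Our change-of-measure argument follows Russo and Zou \cite{russo}.

We also borrow the evaluation of gradients at running averages \cite{nesterov,cutkosky}, optimistic regularized updates \cite{rakhlin}, per-device corrections in the spirit of SCAFFOLD \cite{scaffold}, and Gordon's theorem \cite{gordon}. The main new step is Lemma \ref{lem:sketch}. It shows that a sketch stays accurate for the gradients generated by the walks that carry it, under an amount of noise whose cost is independent of $d$ and of lower order in $k$.

\section{Problem Formulation}
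\subsection{Communication Graph}
The devices $1,\dots,n$ are the vertices of a connected undirected graph with self-loops. Messages travel only along edges. The number of walks satisfies $1\le M\le n$.

\subsection{Learning Objective}
Let $\W\subset\R^d$ be compact and convex, with diameter at most $R$. We seek
\[
w^*\in\arg\min_{w\in\W}f(w),\qquad f=\frac1n\sum_{i=1}^nf_i ,
\]
starting from a common point $w^0\in\W$. Device $i$ accesses $f_i$ through a stochastic subgradient $g_i(w;\xi)$, where $\xi$ is a fresh local sample.

\subsection{Heterogeneities}
We assume no similarity between the local losses. System heterogeneity is described as follows.

\begin{definition}[Schedule and shortfall]
A \emph{schedule} lists, for each round $t=1,\dots,T$, the devices visited by each walk and the order in which all visits are served. Given an integer \emph{quota} $q\ge1$, the first $q$ visits to a device in a round are its \emph{updates}. If device $i$ has $q_i^t\le q$ updates in round $t$, the \emph{shortfall} is
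\[
\mu=\frac1{nqT}\sum_{t=1}^T\sum_{i=1}^n\E[q-q_i^t].
\]
We put $N=nq$ and $L=N/M\ge1$.
\end{definition}

The walks may have different lengths, including zero. At a visit that is not an update, the device forwards the message unchanged.

\subsection{Random Walk Updates and Decentralized Aggregation}
Let $P$ be an irreducible transition matrix on the graph with uniform stationary distribution, such as the Metropolis--Hastings matrix of \cite{wang}. For a chain $(X_j)$ with this matrix, let $\tau_i=\min\{j\ge1:X_j=i\}$ and
\[
H=\big\lceil\max\nolimits_{x,i}\E_x\tau_i\big\rceil .
\]
Since $\E_i\tau_i=n$, we have $H\ge n$ \cite{levin}. Any integer upper bound may replace $H$ below.

\begin{lemma}[Shortfall of random walks]\label{lem:cover}
Consider $M$ independent chains with matrix $P$ and uniform starting devices. Suppose they make $K_1,\dots,K_M$ visits, where these numbers are deterministic and $\sum_mK_m\ge MK$. Then a given device receives fewer than $MK/(2n)$ visits with probability at most $\exp(-MK/(256H))$.
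\end{lemma}
\begin{proof}See Appendix B.\end{proof}

An \emph{aggregation} gives every device the sum of $n$ locally held vectors. Partial sums move toward the root of a fixed spanning tree and the total moves back, which takes $2(n-1)$ transmissions.

\section{Proposed SFedRW and Its Quantization}
\subsection{Federated Averaging via Sketched Random Walks}
The rounds are grouped into stages of $S$ rounds, where the integer $S\ge1$ divides $T$ and acts as the compression ratio. Given a step size $\eta>0$ and the gradient bound $D$, set
\begin{equation}\label{eq:par}
r=\min\Big\{d,\Big\lceil\frac dS+64\ln(5N)\Big\rceil\Big\},\quad
\theta=\frac{\eta}{32M},\quad
\gamma=\frac1{8\eta qLS^2},\quad
\sigma=\frac{16\eta DqLS^2}{\sqrt d},\quad
\varepsilon=\frac{D}{16N\sqrt S}.
\end{equation}
In every round the devices draw from the shared seed a fresh \emph{sketch} $\Phi=\sqrt{d/r}\,U$, where $U$ is uniform among the $r\times d$ matrices with orthonormal rows. For every fixed $u\in\R^d$,
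\begin{equation}\label{eq:basic}
\|\Phi\|^2=\frac dr\le S,\qquad \E\,\Phi^\top\Phi=I,\qquad \E\|\Phi^\top\Phi u\|^2=\frac dr\|u\|^2\le S\|u\|^2 .
\end{equation}
Let $\mathcal B$ be the ball of radius $D$ about the origin. The method is Algorithm \ref{alg:1}, and its quantizer $Q$ is defined in the next subsection.

\begin{algorithm}[h]
\caption{SFedRW}\label{alg:1}
\begin{algorithmic}[1]
\STATE \textbf{Initialization}: $z^1=w^0$; at every device, $x_i=h_i=c_i=0\in\R^d$ and $j_i=0$
\FOR{stage $s=1,\dots,T/S$}
\STATE Every device sets $u_i=p_i=0\in\R^d$
\FOR{each of the $S$ rounds of the stage}
\STATE (\textit{communication}) Draw $\Phi$ and aggregate $\hat u=\sum_iQ(\Phi u_i)$
\STATE Start every walk with the token $\hat v=0\in\R^r$
\FOR{each update, made at device $i$ by a walk with token $\hat v$}
\STATE $o=\Phi^\top(\eta\hat v+\theta\hat u)$;\quad $x_i\leftarrow x_i+z^s-o$;\quad $j_i\leftarrow j_i+1$;\quad $p_i\leftarrow p_i+o$
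\STATE (\textit{training}) $a=g_i\big((x_i+\zeta)/j_i;\xi\big)-h_i$, with fresh $\zeta\sim\mathcal N(0,\sigma^2I)$ and fresh $\xi$
\STATE $u_i\leftarrow u_i+a$;\quad $c_i\leftarrow c_i+a$;\quad forward $\hat v\leftarrow Q\big(\frac L{L+1}(\hat v+\Phi a)\big)$
\ENDFOR
\STATE A device with $q_i$ updates sets $x_i\leftarrow x_i+(q-q_i)z^s$,\ \ $j_i\leftarrow j_i+q-q_i$,\ \ $u_i\leftarrow\frac S{S+1}u_i$\label{line:pad}
\ENDFOR
\STATE Every device sets $h_i\leftarrow\Pi_{\mathcal B}(h_i+\gamma p_i)$ and then $c_i\leftarrow c_i+qSh_i$
\STATE (\textit{communication}) Aggregate to obtain $z^{s+1}=\Pi_\W\big(w^0-\frac\theta4\sum_iQ(c_i)\big)$\label{line:agg}
\ENDFOR
\STATE \textbf{Output} (at every device): $\overline w=\frac ST\sum_{s=1}^{T/S}z^s$
\end{algorithmic}
\end{algorithm}

The point $z^s-o$ plays the role of the walking model. It combines the common model $z^s$, a sketch $\hat u$ of the earlier rounds of the stage, and a sketch $\hat v$ of the recent steps of the walk. A device evaluates its gradient at the average of all such points that it has seen. The correction $h_i$ keeps the averages of different devices close to each other. The noise $\zeta$ limits how strongly a gradient can depend on $\Phi$. Because $\zeta$ is added before the division by $j_i$, its cost is paid once per device and does not accumulate over the updates.

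\subsection{Efficient Communication via Quantization}
For $y\in\R^p$, let $Q(y)$ round each coordinate toward zero to a multiple of $\varepsilon/\sqrt p$. Then
\begin{equation}\label{eq:Q}
\|Q(y)\|\le\|y\|,\qquad\|Q(y)-y\|\le\varepsilon .
\end{equation}
Sums of quantized vectors lie on the same lattice, so aggregation adds no further error. In line \ref{line:agg}, the devices transmit only the change in $Q(c_i)$ since the previous stage.

\begin{lemma}[Packet size]\label{lem:bits}
Call $r\lceil2\log_2(20NS)\rceil$ bits a \emph{packet}. Each hop of a walk takes one packet, and all aggregations together take at most $4nT$ packets.
\end{lemma}
\begin{proof}See Appendix B.\end{proof}

\section{Convergence Analysis}
\subsection{Assumptions}
\begin{assumption}\label{as:1}
Each $f_i$ is convex on $\R^d$. For all $w$, we have $\E_\xi\, g_i(w;\xi)\in\partial f_i(w)$ and $\|g_i(w;\xi)\|\le D$.
\end{assumption}
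\begin{assumption}\label{as:2}
The schedule is independent of the sketches, the noise vectors and the samples.
\end{assumption}
\begin{assumption}\label{as:3}
In round $t$, the walks follow independent chains with matrix $P$ and uniform starting devices, and walk $m$ makes at least $K_m^t$ visits. The numbers $K_m^t\ge0$ are deterministic and satisfy $\sum_mK_m^t\ge MK$.
\end{assumption}
Assumption \ref{as:1} makes each $f_i$ $D$-Lipschitz. Assumption \ref{as:3} is not needed for Theorem \ref{thm:1}. It constrains only the average length of the walks, and the algorithm does not use the individual lengths.

\subsection{Convergence of SFedRW}
\begin{theorem}[Convergence under any schedule]\label{thm:1}
Under Assumptions \ref{as:1} and \ref{as:2}, for every $\eta>0$,
\begin{equation}\label{eq:t1}
\E[f(\overline w)-f(w^*)]\le\frac{64\|w^0-w^*\|^2}{\eta LT}+4\eta D^2\Big(1+\frac{5LS^2}T\Big)+2\mu DR .
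\end{equation}
In particular, $\eta=4R/(D\sqrt{LT+5L^2S^2})$ gives
\begin{equation}\label{eq:t1b}
\E[f(\overline w)-f(w^*)]\le DR\Big(\frac{32}{\sqrt{LT}}+\frac{72S}T+2\mu\Big).
\end{equation}
\end{theorem}
\begin{proof}See Appendix A.\end{proof}

When $\mu=0$, the product $LT$ is the average number of gradients per walk. The order of the visits does not affect the bound, and the compression ratio enters only the $1/T$ term. We now choose the parameters for random walks and a given bit budget.

\begin{theorem}[Convergence with $b$ bits per coordinate]\label{thm:2}
Let $k\ge2$ and $b\in(0,1]$. Suppose Assumptions \ref{as:1}--\ref{as:3} hold with an integer $K\ge128H\ln k/M$. Set
\[
q=\Big\lfloor\frac{MK}{2n}\Big\rfloor,\qquad\Lambda=\log_2\frac{20N}b,\qquad S=\Big\lceil\frac{5\Lambda}b\Big\rceil,\qquad T=S\Big\lfloor\frac k{SK}\Big\rfloor ,
\]
so that $TK\le k$. Take $\eta$ as in \eqref{eq:t1b}, and output $w^0$ if $T=0$. Then a packet has at most $bd+225\Lambda^2$ bits, all aggregations together take at most $Mk/22$ packets, and
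\begin{equation}\label{eq:t2}
\E[f(\overline w)-f(w^*)]\le DR\Big(\frac{50}{\sqrt k}+\frac{75SK}k\Big).
\end{equation}
For $K=\lceil128H\ln k/M\rceil$, the second term is $\mathcal O\big(DR\,H\Lambda\ln k/(Mbk)\big)$.
\end{theorem}
\begin{proof}See Appendix B.\end{proof}

The next statement gives a sufficient condition for compression to cost only a constant factor. Unlike Proposition 1 of \cite{wang}, it places no lower limit on the target error.

\begin{proposition}\label{prop:1}
In Theorem \ref{thm:2}, take $K=\lceil128H\ln k/M\rceil$, and suppose that
\[
1\ge b\ge b_0:=\frac{6K\log_2(20Nk)}{\sqrt k}=\tO\Big(\frac H{M\sqrt k}\Big).
\]
Then the expected error is at most $125DR/\sqrt k$. If $b=b_0$ and each round has $MK$ visits, the network transmits $\tO(Hd\sqrt k+Mk)$ bits in total.
\end{proposition}
\begin{proof}See Appendix C.\end{proof}

For comparison, any method that sends at least one bit per coordinate at each hop transmits on the order of $Mdk$ bits or more.

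\begin{remark}\label{rem:1}
Theorem 1 of \cite{wang} uses the gradient bound only on $\W$. For our results it suffices to have Assumption \ref{as:1} on the open $\rho$-neighborhood of $\W$, where $\rho\ge4\sigma\sqrt d$. To see this, extend each $f_i$ from the neighborhood to a convex $D$-Lipschitz function on $\R^d$, with exact subgradients outside. The run on the extension agrees with the true run until a query leaves the neighborhood. The bounds in the proof of Lemma \ref{lem:bits} give $\|o\|\le3\eta DLS^2\le\sigma\sqrt d$, so a query can leave only if $\|\zeta\|\ge\sigma\sqrt d+\rho/2$. By Gaussian concentration, the error bound grows by at most $DR\,NT\exp(-\rho^2/(8\sigma^2))$. For a fixed network, fixed $b$ and the smallest admissible $K$, we have $\sigma\sqrt d=\tO(k^{-1/2})$.
\end{remark}

\subsection{Lower Bounds}
In this subsection $\W$ is a ball of diameter $R$. Methods may use shared randomness. Their schedule, and the times, recipients and lengths of their messages, must not depend on the losses, as is the case for SFedRW. The first bound adapts the construction of Nemirovski \cite{nemirovski} and Woodworth \textit{et al.} \cite{woodworth} to allow short messages within a round.

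\begin{proposition}\label{prop:2}
Consider a method with $T$ rounds. In each round, every device makes at most $q$ value and subgradient queries, anywhere in $\R^d$, and receives at most $B$ bits. After each round, the devices share everything they know. Let $J=qT+1$ and $d\ge5000J^3(B+\ln(6nJ^2))$. Then there is a convex $D$-Lipschitz loss, common to all devices, for which the expected error is at least $DR/(12\sqrt J)$.
\end{proposition}
\begin{proof}See Appendix C.\end{proof}

This has two consequences. First, treat the $M$ walks as the devices and each parallel step as a round, so that $q=1$, $T=k$ and $B=0$. Then no dimension-free bound can beat $DR/(12\sqrt{k+1})$, whatever $M$ is. Second, for the parameters of Theorem \ref{thm:2} we have $qT\le Mk/(2n)$. A method with the same rounds and quota, in which devices receive $o(d)$ bits per round from the walks, therefore has error $\Omega(DR\sqrt{n/(Mk)})$ in high dimension. Better local solvers or more aggregation bandwidth cannot remove this loss.

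\begin{proposition}\label{prop:3}
Let $n\ge2$. Suppose that a method transmits at most $nd/24$ bits in total and that every device outputs a point of $\W$. Then there are linear $D$-Lipschitz losses for which some device has expected error at least $DR/8$.
\end{proposition}
\begin{proof}See Appendix C.\end{proof}

Suppose a method sends at most $2Mk$ packets of $2bd$ bits and guarantees error $DR(C/\sqrt k+C'/k)$ at every device, for every $k$. Proposition \ref{prop:3} applies at $k_0=\lfloor n/(96Mb)\rfloor$ and gives $C'\ge k_0/16$ whenever $k_0\ge256C^2$. Thus the coefficient $\tO(H/(Mb))$ is necessary up to logarithms when $H=\tO(n)$. We do not prove that the second term of \eqref{eq:t2} is tight at every horizon or on every graph.

\section{Comparison across Graphs}
We report no experiments. Table \ref{tab:2} evaluates the bounds using standard estimates of spectral gaps, mixing times and hitting times \cite{levin}. On rings and tori, SFedRW has a smaller leading term than the full-precision bounds. On expanders, full-precision walks are already nearly optimal and may be better over short horizons. There the gain is that the optimal rate is retained as the bit budget tends to zero.

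\begin{table}[h]
\centering
\caption{Orders of the error bounds, with logarithms omitted.}\label{tab:2}
\begin{tabular}{llll}
\toprule
Graph & DFedRW \cite{wang}, exact & One walk \cite{ergodic}, exact & SFedRW, $b$ bits per coordinate\\
\midrule
Complete or regular expander & $n/k^{1-\alpha}$ & $1/\sqrt k$ & $1/\sqrt k+n/(Mbk)$\\
Two-dimensional torus & $n^2/k^{1-\alpha}$ & $\sqrt{n/k}$ & $1/\sqrt k+n/(Mbk)$\\
Ring & $n^3/k^{1-\alpha}$ & $n/\sqrt k$ & $1/\sqrt k+n^2/(Mbk)$\\
\bottomrule
\end{tabular}
\end{table}

\section{Conclusion}
Federated averaging along random walks can attain the centralized rate $\mathcal O(DR/\sqrt k)$ on every connected graph, uniformly in the dimension, with a vanishing number of bits per coordinate per hop. Three questions remain open: 1) What is the exact second-order term on a given graph? 2) Can the dense sketch, which costs $\mathcal O(rd)$ operations per update, be replaced by a fast transform? 3) Can the spanning tree be replaced by averaging over random neighbors with the same guarantee?

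\appendices
\section{Proof of Theorem 1: Convergence under Any Schedule}
By Assumption \ref{as:2}, we may fix the schedule and average over it at the end. We number the updates in the order in which they are served. Update $\ell$ takes place at device $i_\ell$ and has offset $o_\ell$, gradient $g_\ell$ and corrected gradient $a_\ell=g_\ell-h_{i_\ell}$, so $\|a_\ell\|\le2D$. We write $\ell\in t$ for the updates of round $t$, of which there are at most $N$, and $t\in s$ for the rounds of stage $s$. Let $h_i^s$ be the value of $h_i$ during stage $s$, and let $p_i^s$ be the value of $p_i$ at the end of that stage. Define
\[
A^t=\sum_{\ell\in t}a_\ell,\qquad B^s=\sum_{t\in s}A^t,\qquad G^s=B^s+qS\sum_ih_i^s .
\]
Let $u^t$ be the value of $\sum_iu_i$ at the start of round $t$. It is zero at the start of a stage and then obeys $u^{t+1}=\frac S{S+1}(u^t+A^t)$, so $\|u^t\|\le2DNS$ by induction. It is independent of the sketch of round $t$, which we denote by $\Phi$ without an index. Finally, for $\ell\in t$, put
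\[
\Delta_\ell=-\sum_{\ell'\in t,\ \ell'\le\ell,\ i_{\ell'}=i_\ell}o_{\ell'},\qquad
\I^t=\frac1{r\sigma^2}\sum_{\ell\in t}\|\Delta_\ell\|^2 .
\]
The query of update $\ell$ depends on the current sketch only through $\Delta_\ell$, and $\I^t$ measures this dependence relative to the noise.

\subsection{Key Lemmas}
\begin{lemma}[Reduction to linear terms]\label{lem:red}
We have
\[
NT\,\E[f(\overline w)-f(w^*)]\le\E[\Rg_1+\Rg_2+\Rg_3]+nD\sigma\sqrt d+2\mu DR\,NT,
\]
where
\[
\Rg_1=\sum_s\ip{G^s}{z^s-w^*},\qquad
\Rg_2=-\sum_\ell\ip{a_\ell}{o_\ell},\qquad
\Rg_3=\sum_i\max_{h\in\mathcal B}\sum_s\ip{h-h_i^s}{p_i^s}.
\]
\end{lemma}

\begin{lemma}[Damped sums]\label{lem:damp}
Let $M'\ge1$ be an integer and $L'>0$. Distribute at most $M'L'$ vectors $y_\ell$ among $M'$ accumulators. Each accumulator starts at zero, and absorbing $y_\ell$ changes its state from $v_\ell$ to $v_\ell^+=\frac{L'}{L'+1}(v_\ell+y_\ell)$. Then
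\[
-\sum_\ell\ip{y_\ell}{v_\ell}\le\frac12\sum_\ell\|y_\ell\|^2-\frac1{4M'}\Big\|\sum_\ell y_\ell\Big\|^2-\frac1{2L'}\sum_\ell\|v_\ell\|^2 .
\]
\end{lemma}

\begin{lemma}[The sketch under feedback]\label{lem:sketch}
In every round $t$,
\begin{align}
\E\sum_{\ell\in t}\|\Phi a_\ell\|^2&\le6ND^2+8D^2\,\E\I^t,\label{eq:sa}\\
\big|\E\ip{A^t}{(\Phi^\top\Phi-I)u^t}\big|&\le\frac{\E\|u^t\|^2}{8S}+32SND^2\,\E\I^t,\label{eq:sb}\\
\E\|A^t\|^2&\le16\,\E\|\Phi A^t\|^2+ND^2\big(30+288\,\E\I^t\big).\label{eq:sc}
\end{align}
\end{lemma}

\subsection{Completing the Proof of Theorem 1}
\begin{proof}[Proof of Theorem \ref{thm:1}]
\emph{Step 1: the offsets.} Let $v_\ell$ be the token that update $\ell$ would receive if the same vectors $\Phi a_{\ell'}$ were accumulated without rounding. By \eqref{eq:Q}, it differs from the actual token by at most $N\varepsilon$. Also $\|\hat u-\Phi u^t\|\le n\varepsilon$. Hence, for $\ell\in t$,
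\begin{equation}\label{eq:off}
o_\ell=\theta\Phi^\top\Phi u^t+\eta\Phi^\top v_\ell+e_\ell,\qquad\|e_\ell\|\le2\eta N\varepsilon\sqrt S=\eta D/8 .
\end{equation}
Define
\[
V^t=\sum_{\ell\in t}\|v_\ell\|^2,\qquad Y^t=\frac\theta S\|u^t\|^2+\frac\eta LV^t+\frac{\eta ND^2}{64}.
\]
We use $N\theta=\eta L/32$ and $L,S\ge1$ repeatedly. By \eqref{eq:basic} and \eqref{eq:off},
\[
\E\sum_{\ell\in t}\|o_\ell\|^2\le3\,\E\Big[N\theta^2S\|u^t\|^2+\eta^2SV^t+\frac{N\eta^2D^2}{64}\Big]\le3\eta LS^2\,\E Y^t .
\]
A device has at most $q$ updates per round, so $\sum_{\ell\in t}\|\Delta_\ell\|^2\le q^2\sum_{\ell\in t}\|o_\ell\|^2$. Since $rS\ge d$, we have $r\sigma^2\ge256\eta^2D^2q^2L^2S^3$. Therefore
\begin{equation}\label{eq:leak}
10\eta D^2LS\,\E\I^t\le\tfrac{30}{256}\E Y^t\le\tfrac18\E Y^t .
\end{equation}

\emph{Step 2: the term $\Rg_1$.} At the start of stage $s$ we have $\sum_ic_i=\sum_{s'<s}G^{s'}+qS\sum_ih_i^s$, because $h_i^1=0$. Thus $\sum_iQ(c_i)=\sum_{s'<s}G^{s'}+m^s$ for a vector $m^s$ with $\|G^s-m^s\|\le\|B^s\|+n\varepsilon$. Put
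\[
F_s(w)=\frac2\theta\|w-w^0\|^2+\sum_{s'<s}\ip{G^{s'}}w .
\]
Then $z^s$ minimizes $F_s+\ip{m^s}{\cdot}$ over $\W$. By strong convexity, every $w\in\W$ satisfies
\begin{align*}
F_{s+1}(w)&\ge F_s(z^s)+\ip{G^s}{z^s}+\ip{G^s-m^s}{w-z^s}+\frac2\theta\|w-z^s\|^2\\
&\ge F_s(z^s)+\ip{G^s}{z^s}-\frac\theta8\|G^s-m^s\|^2 .
\end{align*}
Take $w=w^*$ in the last stage and $w=z^{s+1}$ in the others. Summing and using $F_1\ge0$ gives
\begin{equation}\label{eq:R1}
\Rg_1\le\frac2\theta\|w^0-w^*\|^2+\frac\theta4\sum_s\big(\|B^s\|^2+n^2\varepsilon^2\big).
\end{equation}

\emph{Step 3: the term $\Rg_2$.} By \eqref{eq:off}, round $t$ contributes at most
\[
-\theta\ip{A^t}{u^t}-\theta\ip{A^t}{(\Phi^\top\Phi-I)u^t}-\eta\sum_{\ell\in t}\ip{\Phi a_\ell}{v_\ell}+\frac{\eta ND^2}4 .
\]
Apply Lemma \ref{lem:damp} to the rounds of a stage with $(M',L')=(1,S)$, and to the tokens of a round with $(M',L')=(M,L)$. This gives
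\begin{align*}
-\theta\sum_{t\in s}\ip{A^t}{u^t}&\le\frac\theta2\sum_{t\in s}\|A^t\|^2-\frac\theta4\|B^s\|^2-\frac\theta{2S}\sum_{t\in s}\|u^t\|^2,\\
-\eta\sum_{\ell\in t}\ip{\Phi a_\ell}{v_\ell}&\le\frac\eta2\sum_{\ell\in t}\|\Phi a_\ell\|^2-8\theta\|\Phi A^t\|^2-\frac\eta{2L}V^t .
\end{align*}
Add \eqref{eq:R1}, take expectations, and use \eqref{eq:sa}--\eqref{eq:sc}. The terms in $\|B^s\|^2$ cancel, and so do those in $\|\Phi A^t\|^2$. The remaining terms of round $t$ are as follows.
\begin{itemize}
\item The coefficient of $\E\I^t$ is $(4\eta+32\theta SN+144\theta N)D^2\le10\eta D^2LS$.
\item The negative terms are $-\frac{3\theta}{8S}\|u^t\|^2-\frac\eta{2L}V^t\le-\frac38Y^t+\frac3{512}\eta ND^2$.
\item The constants, including the last one and $\theta n^2\varepsilon^2/4\le2^{-15}\eta D^2$, total at most $(3+\frac{15}{32}+\frac14+\frac3{512}+2^{-15})\eta ND^2\le4\eta ND^2$.
\end{itemize}
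Together with \eqref{eq:leak}, this yields
\begin{equation}\label{eq:R12}
\E[\Rg_1+\Rg_2]\le\frac{64M}\eta\|w^0-w^*\|^2+4\eta D^2NT-\frac14\sum_t\E Y^t .
\end{equation}

\emph{Step 4: the term $\Rg_3$.} For $h\in\mathcal B$ we have $\|h_i^{s+1}-h\|^2\le\|h_i^s-h\|^2-2\gamma\ip{h-h_i^s}{p_i^s}+\gamma^2\|p_i^s\|^2$. Summing gives
\[
\Rg_3\le\frac{nD^2}{2\gamma}+\frac\gamma2\sum_s\sum_i\|p_i^s\|^2 .
\]
By \eqref{eq:off}, with $\ell$ ranging over the at most $qS$ updates of device $i$ in stage $s$,
\[
p_i^s=\theta\sum_{t\in s}q_i^tu^t+\theta\sum_{t\in s}q_i^t(\Phi^\top\Phi-I)u^t+\eta\sum_\ell\Phi^\top v_\ell+\sum_\ell e_\ell ,
\]
where each summand uses the sketch of its own round. The first term has second moment at most $q^2\theta^2S\sum_{t\in s}\E\|u^t\|^2$ by Cauchy--Schwarz. The second is a sum of martingale differences, so it obeys the same bound by \eqref{eq:basic}. The squared norms of the last two are at most $q\eta^2S^2\sum_\ell\|v_\ell\|^2$ and $q^2S^2\eta^2D^2/64$. Hence
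\[
\sum_i\E\|p_i^s\|^2\le4\,\E\Big[2Nq\theta^2S\sum_{t\in s}\|u^t\|^2+q\eta^2S^2\sum_{t\in s}V^t+\frac{NqS^2\eta^2D^2}{64}\Big]\le4\eta qLS^2\sum_{t\in s}\E Y^t .
\]
By the choice of $\gamma$,
\begin{equation}\label{eq:R3}
\E\Rg_3\le4\eta D^2NLS^2+\frac14\sum_t\E Y^t .
\end{equation}

\emph{Step 5: conclusion.} Insert \eqref{eq:R12}, \eqref{eq:R3} and $nD\sigma\sqrt d=16\eta D^2NLS^2$ into Lemma \ref{lem:red}. Dividing by $NT=MLT$ gives \eqref{eq:t1}. For the stated $\eta$, the first two terms of \eqref{eq:t1} total at most $32DR\sqrt{LT+5L^2S^2}/(LT)$. Since $32\sqrt5<72$, \eqref{eq:t1b} follows.
\end{proof}

\subsection{Deferred Proofs of Key Lemmas}
\begin{proof}[Proof of Lemma \ref{lem:red}]
Fix a device $i$. Regard each copy of $z^s$ added in line \ref{line:pad} as a fictitious update with offset zero. Give it its own noise, sample and gradient, which the algorithm never uses. The device then has $J=qT$ updates. In this proof, index them by $j$. Let $y_j$ be the vector added to $x_i$ at update $j$, and put $X_j=y_1+\dots+y_j$. The query is $w_j=(X_j+\zeta_j)/j$, and the conditional mean of the answer $g_j$ is some $\bar g_j\in\partial f_i(w_j)$.

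For $j\ge2$, let $w_j'=(X_{j-1}+\zeta_j)/(j-1)$. Then $jw_j-(j-1)w_j'=y_j$, and convexity gives
\[
jf_i(w_j)-(j-1)f_i(w_j')-f_i(w^*)\le\ip{\bar g_j}{(j-1)(w_j-w_j')+w_j-w^*}=\ip{\bar g_j}{y_j-w^*}.
\]
Both $\zeta_{j-1}$ and $\zeta_j$ are drawn after $X_{j-1}$ is determined, so $w_j'$ has the law of $w_{j-1}$. For $j=1$ we have $f_i(w_1)-f_i(w^*)\le\ip{\bar g_1}{y_1-w^*}+D\|\zeta_1\|$. The expectations telescope to
\[
J\,\E[f_i(w_J)-f_i(w^*)]\le\sum_j\E\ip{g_j}{y_j-w^*}+D\sigma\sqrt d .
\]
Since $X_J=J\overline w-\sum_sp_i^s$, Jensen's inequality and the Lipschitz bound give
\[
J\,\E f_i(w_J)\ge J\,\E f_i(X_J/J)\ge J\,\E f_i(\overline w)-D\,\E\Big\|\sum_sp_i^s\Big\| .
\]
For a real update $\ell$ in stage $s$, the inner product $\ip{g_j}{y_j-w^*}$ equals
\[
\ip{a_\ell+h_i^s}{z^s-w^*}-\ip{a_\ell}{o_\ell}-\ip{h_i^s}{o_\ell}.
\]
For a fictitious update it is at most $\ip{h_i^s}{z^s-w^*}+2DR$. There are $\mu NT$ fictitious updates in all. Summing over the devices proves the lemma.
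\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:damp}]
Let $v_{(1)},\dots,v_{(M')}$ be the final states. Put $V_0=\sum_m\|v_{(m)}\|^2$ and $V_+=\sum_\ell\|v_\ell^+\|^2=V_0+\sum_\ell\|v_\ell\|^2$. Squaring the identity $(1+1/L')v_\ell^+=v_\ell+y_\ell$ and summing gives
\[
V_0+\frac{2V_+}{L'}\le2\sum_\ell\ip{y_\ell}{v_\ell}+\sum_\ell\|y_\ell\|^2 .
\]
Summing the identity itself gives $\sum_\ell y_\ell=\sum_mv_{(m)}+\frac1{L'}\sum_\ell v_\ell^+$. The weights on the right total at most $2M'$, so $\|\sum_\ell y_\ell\|^2\le2M'(V_0+V_+/L')$ by Cauchy--Schwarz. Combine the two inequalities and use $V_+\ge\sum_\ell\|v_\ell\|^2$.
\end{proof}

For the last lemma, let $\omega\sim\mathcal N(0,I_d)$, and let $\mathrm w(\mathcal S)=\E\max_{y\in\mathcal S}\ip\omega y$ be the Gaussian width of a compact set $\mathcal S$. We use Gordon's theorem in its standard combination with Gaussian concentration \cite{gordon}, \cite[Sec.~3]{chandra}. It states that if $\mathcal S$ lies in the unit sphere and $\Gamma$ is an $r\times d$ matrix of independent standard Gaussians, then for all $\beta\ge0$,
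\begin{equation}\label{eq:gordon}
\mathbb P\Big(\min_{y\in\mathcal S}\|\Gamma y\|<\frac r{\sqrt{r+1}}-\mathrm w(\mathcal S)-\beta\Big)\le e^{-\beta^2/2}.
\end{equation}

\begin{proof}[Proof of Lemma \ref{lem:sketch}]
Condition on everything before round $t$ and drop the index $t$. Then $u$ and the corrections $h_i$ are fixed. Moreover,
\[
g_\ell=\mathsf g_\ell(\Delta_\ell+\zeta_\ell;\xi_\ell)
\]
for a fixed function $\mathsf g_\ell$ of norm at most $D$, obtained from $g_{i_\ell}$ by a shift and a scaling of its argument. The pair $(\zeta_\ell,\xi_\ell)$ is independent of $\Phi$, $\Delta_\ell$ and all earlier updates.

\emph{Step 1: fixed vectors.} Write $\Gamma=WU$ with $W=(\Gamma\Gamma^\top)^{1/2}$. By rotation invariance, $U$ is uniform and independent of $W$, and $\E W^2=dI$. We may thus realize the sketch as $\Phi=\sqrt{d/r}\,U$, and then $\Phi^\top\Phi=\E[\Gamma^\top\Gamma/r\mid U]$.

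For unit vectors $x,y$ with $\ip xy=c$, the variable $\ip\omega x\ip\omega y-c$ has the law of $\frac{1+c}2(Z_1^2-1)-\frac{1-c}2(Z_2^2-1)$, where $Z_1,Z_2$ are independent standard Gaussians. Also $\E e^{\lambda(Z_1^2-1)}=e^{-\lambda}/\sqrt{1-2\lambda}\le e^{2\lambda^2}$ for $|\lambda|\le\frac14$. Jensen's inequality and the independence of the rows of $\Gamma$ now give, for all fixed $x,y$,
\begin{equation}\label{eq:mgf}
\E\exp\big(r\lambda\ip x{(\Phi^\top\Phi-I)y}\big)\le\exp\big(2r\lambda^2\|x\|^2\|y\|^2\big)\qquad\text{if }|\lambda|\,\|x\|\|y\|\le\tfrac14 .
\end{equation}

\emph{Step 2: change of measure.} Let $(Z,\Delta)$ be any random pair, and let $\zeta\sim\mathcal N(0,\sigma^2I)$ be independent of it. Let $F$ be a function such that $\sup_x|F(Z,x)|$ has an integrable bound and $\E e^{F(Z,x)}\le1$ for every fixed $x$. We claim that
\begin{equation}\label{eq:dv}
\E F(Z,\Delta+\zeta)\le\frac{\E\|\Delta\|^2}{2\sigma^2}.
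\end{equation}
Given $(Z,\Delta)$, the relative entropy of $\mathcal N(\Delta,\sigma^2I)$ with respect to $\mathcal N(0,\sigma^2I)$ is $\|\Delta\|^2/(2\sigma^2)$. The Donsker--Varadhan inequality therefore gives
\[
\E_\zeta F(Z,\Delta+\zeta)\le\frac{\|\Delta\|^2}{2\sigma^2}+\ln\E_\zeta e^{F(Z,\zeta)}.
\]
The last term has nonpositive expectation by Jensen's inequality and Fubini's theorem. This proves \eqref{eq:dv}.

\emph{Step 3: proof of \eqref{eq:sa} and \eqref{eq:sb}.} Let $x,y$ be fixed functions of $(\Delta_\ell+\zeta_\ell,\xi_\ell)$ with $\|x\|\|y\|\le\kappa$, and let $\lambda>0$ satisfy $\lambda\kappa\le\frac14$. Condition on $\xi_\ell$ and apply \eqref{eq:dv} with $Z=\Phi$ and $F=\pm r\lambda\ip x{(\Phi^\top\Phi-I)y}-2r\lambda^2\kappa^2$. Its hypothesis holds by \eqref{eq:mgf}, and we obtain
\[
\big|\E\ip x{(\Phi^\top\Phi-I)y}\big|\le2\lambda\kappa^2+\frac{\E\|\Delta_\ell\|^2}{2\lambda r\sigma^2}.
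\]
We sum this over $\ell$ for three choices. The choice $x=y=a_\ell$, $\kappa=4D^2$, $\lambda=1/(4\kappa)$ gives \eqref{eq:sa}. The choice $x=a_\ell$, $y=u$, $\kappa=2D\|u\|$, $\lambda=1/(64SND^2)$ is admissible because $\|u\|\le2DNS$, and it gives \eqref{eq:sb}. The choice $x=y=g_\ell$, $\kappa=D^2$, $\lambda=1/(4\kappa)$ gives
\begin{equation}\label{eq:sg}
\E\sum_\ell\|\Phi g_\ell\|^2\le\tfrac32ND^2+2D^2\,\E\I .
\end{equation}

\emph{Step 4: the possible mean gradients have small width.} If $r=d$, then $\Phi$ is orthogonal and \eqref{eq:sc} is trivial. We may therefore assume $r\ge64\ln(5N)\ge64$. Define
\[
\psi_\ell(x)=\E_{\zeta,\xi}\,\mathsf g_\ell(x+\zeta;\xi),\qquad
\Psi(\mathbf x)=\sum_\ell\big(\psi_\ell(x_\ell)-h_{i_\ell}\big)\quad\text{for }\mathbf x=(x_\ell)_\ell .
\]
These functions are continuous and do not depend on $\Phi$, and $\|\Psi\|\le2ND$. For integers $j\ge0$, put
\[
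\mathcal X_j=\Big\{\mathbf x:\sum_\ell\|x_\ell\|^2\le\frac{2^jr\sigma^2}{64}\Big\},\qquad
\kappa_j=D\sqrt{2^jN},\qquad
\mathcal A_j=\{y\in\Psi(\mathcal X_j):\|y\|\ge\kappa_j\}.
\]
The sets $\mathcal A_j$ are compact. They are empty when $2^j>4N$, so at most $\log_2N+3\le3N$ of them are nonempty.

Let $\mathbf x(\omega)\in\mathcal X_j$ be a measurable maximizer of $\ip\omega{\Psi(\mathbf x)}$. For $\lambda>0$, apply \eqref{eq:dv} with $Z=\omega$, $\Delta=x_\ell(\omega)$ and $F(\omega,x)=\lambda\ip\omega{\E_\xi\mathsf g_\ell(x;\xi)}-\lambda^2D^2/2$. Summing over $\ell$ and using $\E\omega=0$ gives
\[
\mathrm w(\Psi(\mathcal X_j))\le\inf_{\lambda>0}\Big(\frac{\lambda ND^2}2+\frac{2^jr}{128\lambda}\Big)=\frac{\kappa_j\sqrt r}8 .
\]
Suppose $\mathcal A_j$ is nonempty, and let $y_0$ be an element of least norm. Every $y\in\mathcal A_j$ satisfies
\[
\frac{\ip\omega y}{\|y\|}\le\frac1{\kappa_j}\max_{y'\in\mathcal A_j}\ip\omega{y'-y_0}+\max\Big\{0,\frac{\ip\omega{y_0}}{\|y_0\|}\Big\}.
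\]
Hence $\mathcal S_j=\{y/\|y\|:y\in\mathcal A_j\}$ has width at most $\sqrt r/8+\frac12$.

\emph{Step 5: the sketch preserves these vectors.} We have $r/\sqrt{r+1}\ge\sqrt r-\frac12$ and $\frac58\sqrt r-1\ge\frac12\sqrt r$. So \eqref{eq:gordon} with $\beta=\sqrt r/4$ gives
\[
\mathbb P\Big(\min_{y\in\mathcal S_j}\|\Gamma y\|<\frac{\sqrt r}2\Big)\le e^{-r/32}.
\]
Fix a value of $U$ for which some $y\in\mathcal S_j$ has $\|\Phi y\|<\frac12$, that is, $\|Uy\|^2<r/(4d)$. Given $U$, the variable $\|\Gamma y\|^2=\|WUy\|^2$ has the law of $\|Uy\|^2\chi_d^2$. Since $\mathbb P(\chi_d^2\le d)\ge\frac12$, it is below $r/4$ with conditional probability at least $\frac12$. Therefore $\min_{y\in\mathcal S_j}\|\Phi y\|<\frac12$ with probability at most $2e^{-r/32}$. Outside an event of probability $6Ne^{-r/32}\le1/(4N)$, we thus have
\begin{equation}\label{eq:emb}
\|y\|\le2\|\Phi y\|\qquad\text{for all }j\text{ and all }y\in\mathcal A_j .
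\end{equation}

\emph{Step 6: proof of \eqref{eq:sc}.} Let $\bar A=\Psi((\Delta_\ell)_\ell)$. The least $j$ with $(\Delta_\ell)_\ell\in\mathcal X_j$ satisfies $2^j\le1+128\I$. When \eqref{eq:emb} holds, either $\|\bar A\|<\kappa_j$ or $\|\bar A\|\le2\|\Phi\bar A\|$. When it fails, we use $\|\bar A\|^2\le4N^2D^2$. Hence
\[
\E\|\bar A\|^2\le4\,\E\|\Phi\bar A\|^2+ND^2(2+128\,\E\I).
\]
Conditionally on $\Phi$, the vector $\Xi=A-\bar A=\sum_\ell(g_\ell-\psi_\ell(\Delta_\ell))$ is a sum of martingale differences. Therefore $\E\|\Xi\|^2\le ND^2$ and $\E\|\Phi\Xi\|^2\le\E\sum_\ell\|\Phi g_\ell\|^2$. It follows that
\[
\E\|A\|^2\le2\,\E\|\bar A\|^2+2ND^2\le16\,\E\|\Phi A\|^2+16\,\E\|\Phi\Xi\|^2+ND^2(6+256\,\E\I).
\]
Inserting \eqref{eq:sg} proves \eqref{eq:sc}.
\end{proof}

\section{Proof of Theorem 2: Convergence with a Bit Budget}
We establish Lemmas \ref{lem:cover} and \ref{lem:bits} before the theorem.

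\begin{proof}[Proof of Lemma \ref{lem:cover}]
Fix the device $i$. Let $\phi(x)=\E_x\tau_i$ for $x\ne i$, and let $\phi(i)=0$. A first-step decomposition and $\E_i\tau_i=n$ give $n\mathbf 1\{x=i\}=1+(P\phi)(x)-\phi(x)$. So the number $\nu$ of visits to $i$ among $X_0,\dots,X_{l-1}$ satisfies
\[
n\,\E_x\nu=l+\E_x\phi(X_l)-\phi(x)\in[l-H,l+H].
\]
If $l\le7H$, the Markov property gives $\E\nu^2\le2\,\E\nu\cdot\max_x\E_x\nu\le(16H/n)\,\E\nu$ for any starting law. With $\lambda=n/(64H)$, it follows that
\[
\E e^{-\lambda\nu}\le1-\lambda\E\nu+\tfrac12\lambda^2\E\nu^2\le\exp\big(-\tfrac78\lambda\,\E\nu\big).
\]
Split each walk into an initial block of length less than $7H$, followed by blocks of length $7H$. The initial block is stationary, so $\E\nu=l/n$ there. A full block has $\E_x\nu\ge\frac67l/n$ from every starting device. Conditioning block by block and using the independence of the walks, the total count $\nu_{\rm tot}$ satisfies $\E e^{-\lambda\nu_{\rm tot}}\le\exp(-\frac34\lambda MK/n)$. By Markov's inequality,
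\[
\mathbb P\Big(\nu_{\rm tot}<\frac{MK}{2n}\Big)\le\exp\Big(-\frac{\lambda MK}{4n}\Big)=\exp\Big(-\frac{MK}{256H}\Big).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:bits}]
By induction and \eqref{eq:Q}, a token has norm at most $2DL\sqrt S$. Likewise $\|u_i\|\le2DqS$ at the start of a round, so any partial sum of the vectors $Q(\Phi u_i)$ has norm at most $2DNS^{3/2}$. During a stage, $c_i$ changes by at most $3DqS$. Any partial sum of the changes in $Q(c_i)$ therefore has norm at most $3DNS+2n\varepsilon\le4DNS$.

Thus every transmitted vector has norm at most $4DNS^{3/2}=C\varepsilon$, where $C=64N^2S^2$. In dimension $p$, it is $\varepsilon/\sqrt p$ times an integer vector of $\ell_1$-norm at most $Cp$. The number of such vectors is at most
\[
2^p\binom{Cp+p}p\le(2e(C+1))^p\le(20NS)^{2p}.
\]
So a vector takes one packet when $p=r$, and at most $S$ packets when $p=d\le rS$. The aggregations take at most $2(n-1)T+2(n-1)S\cdot T/S\le4nT$ packets.
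\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:2}]
Since $H\ge n$ and $k\ge2$, we have $MK\ge88n$. Hence $q\ge1$, $L\ge K/2-n/M\ge\frac{43}{88}K$, and $4nT\le MKT/22\le Mk/22$.

For the packet size, note that $\Lambda\ge4$ and $S\le6\Lambda/b$. Therefore
\[
\lceil2\log_2(20NS)\rceil\le2\Lambda+2\log_2(6\Lambda)+1\le5\Lambda\le bS .
\]
Also $r\le d/S+64\ln(5N)+1\le d/S+45\Lambda$. So a packet has at most $bd+225\Lambda^2$ bits.

If $k<75SK$, then \eqref{eq:t2} holds because the error never exceeds $DR$. Otherwise $TK\ge k-SK\ge\frac{74}{75}k$, which gives $LT\ge0.48k$. By Lemma \ref{lem:cover}, a given device misses its quota in a given round with probability at most $k^{-1/2}$, so $\mu\le k^{-1/2}$. Now \eqref{eq:t2} follows from \eqref{eq:t1b}, since $32/\sqrt{0.48}+2<50$ and $72\cdot\frac{75}{74}<75$.
\end{proof}

\section{Proofs of the Propositions: Sufficient and Necessary Communication}
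\begin{proof}[Proof of Proposition \ref{prop:1}]
Since $b\ge b_0\ge1/k$, we have $\Lambda\le\log_2(20Nk)$. Hence $SK\le6\Lambda K/b\le\sqrt k$, and \eqref{eq:t2} gives the error bound. If each round has $MK$ visits, at most $2Mk$ packets are sent. For $b=b_0$ they contain at most $2Mk(b_0d+225\Lambda^2)=\tO(Hd\sqrt k+Mk)$ bits.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:2}]
After rescaling, $\W$ is the unit ball and $D=R=2$. We bound the average error over a random loss, so we may fix the randomness of the method and its schedule. Let $v_1,\dots,v_J$ be independent and uniform in $\{\pm d^{-1/2}\}^d$. Put $\delta=1/(16J^{3/2})$ and
\[
F_j(w)=\max\Big\{2\|w\|-3,\ \max_{l\le j}\big(\ip{v_l}w-2l\delta\big)\Big\},\qquad f=F_J .
\]
The oracle returns the value and the gradient of the first maximal piece. Call $w$ \emph{$j$-blind} if $\|w\|\ge3$, or if $|\ip{v_l}w|<\delta$ for all $l\ge j$. At a $j$-blind point no piece with $l>j$ is maximal, so $f$ and $F_j$ give the same answer.

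Consider an auxiliary run in which the $p$-th query of each device in round $t$ is answered by $F_j$, where $j=q(t-1)+p$. In this run, everything before round $t$ is a function of $v_1,\dots,v_{q(t-1)}$. The query with index $j$ is therefore determined by $v_1,\dots,v_{j-1}$ and the bits that the device has received in the round. It lies in a set of at most $2^B$ points that is independent of $v_j,\dots,v_J$. The output $\hat w$ is independent of $v_J$.

Let $\mathcal G$ be the event that every such candidate point is $j$-blind, $\hat w$ is $J$-blind, and $|\ip{v_j}{v_l}|<\delta$ for all $j\ne l$. By Hoeffding's inequality and a union bound, $\mathcal G$ fails with probability at most $3nJ^22^Be^{-d\delta^2/18}\le\frac12$. On $\mathcal G$ the true run equals the auxiliary run, by induction over the queries. In that case
\[
f(\hat w)\ge-\delta-2J\delta\ge-\frac3{16\sqrt J}.
\]
On $\mathcal G$, the vector $v=\sum_jv_j$ also satisfies $\|v\|^2\le\frac{17}{16}J$ and $\ip{v_j}v\ge\frac{15}{16}$ for all $j$. Hence $f(-v/\|v\|)\le-14/(16\sqrt J)$. The expected error is at least $11/(32\sqrt J)\ge DR/(12\sqrt J)$.
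\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:3}]
Center $\W$ at the origin, and let $v$ be uniform in $\{\pm d^{-1/2}\}^d$. Give $\lceil n/2\rceil$ devices the loss $-D\ip vw$, and give the other $\lfloor n/2\rfloor\ge n/3$ devices the zero loss. The error of a point $w\in\W$ is at least $\frac D2(\frac R2-\ip vw)$.

Fix the randomness of the method and its schedule. A device $i$ with zero loss that receives $B_i$ bits has at most $2^{B_i}$ possible outputs $w_i$. The maximal inequality for sub-Gaussian variables gives $\E\ip v{w_i}\le\frac R2\sqrt{2B_i\ln2/d}$. The average of $B_i$ over these devices is at most $d/8$. By concavity, the average of $\E\ip v{w_i}$ is at most $\frac R4\sqrt{\ln2}\le\frac R4$. So the error, averaged over $v$, these devices and the randomness of the method, is at least $DR/8$. Some choice of $v$ and of the device attains this average.
\end{proof}

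\end{document}
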